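# Contextual Bandits with Continuous Actions: Trimming, Zooming, and Adversaries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study instance-dependent regret in contextual bandits with an arbitrary policy class and a continuum of actions. For i.i.d. data, Krishnamurthy, Langford, Slivkins and Zhang bound smoothed regret through the number of well-separated actions that near-optimal policies can choose. We strengthen their theorem in two ways. First, we replace this number by a smaller one, which discards each policy's rare actions and keeps shrinking below the bandwidth. This improves the exponent of the horizon even for linear policies. Second, we prove a zooming bound of the same form when an adaptive adversary controls both contexts and losses. Our algorithms do not need the context distribution, and they extend to Lipschitz losses.

## 1 Introduction

In a contextual bandit problem, a learner repeatedly sees a context, picks an action, and observes the loss of that action only. For actions in $[0,1]$, Krishnamurthy, Langford, Slivkins and Zhang (2020), henceforth KLSZ, proposed competing with a policy set $\Pi$ whose actions are spread over a band of radius $h$. Their Theorem 1 bounds the resulting *smoothed regret* by

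$$O\Big(\inf_{\epsilon_0}\big\{T\epsilon_0+\theta_h(\epsilon_0)\log(|\Pi|T)\log(1/\epsilon_0)\big\}\Big).\tag{1}$$

The *smoothing coefficient* $\theta_h$ is small when, on a typical context, all near-optimal policies act in a small region.

This bound has three limitations. It assumes i.i.d. data, because the algorithm eliminates policies permanently. It charges for an action whenever some near-optimal policy takes it, and in a rich class nearly every context has a near-optimal policy that behaves atypically there. Finally, it never drops below $\sqrt T$, however closely the good policies agree. This raises a question:

> *Can a learner zoom in on what good policies typically do, without assuming that the data are i.i.d.?*

We show that it can. Table 1 summarizes the results.

| Setting | KLSZ | This paper | Sec. |
|---|---|---|---|
| Smoothed, adversarial | $\sqrt{T/h}$ | $\inf_\epsilon\, T\epsilon+\hat\theta_h(\epsilon)$ | 4.1 |
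| Smoothed, stochastic | $\inf_\epsilon\, T\epsilon+\theta_h(\epsilon)$ | $\inf_\epsilon\, T\epsilon+\theta^\circ_h(\epsilon)$, with $\theta_h^\circ\le\theta_h$ | 4.2 |
| Linear policies, fixed dimension and $h$ | $T^{1/2}$ | $T^{1/3}$ | 4.2 |
| Linear policies, dimension $T^{2/5}$, $h=T^{-1/5}$ | $T^{4/5}$ | $T^{2/3}$ | 4.2 |
| Lipschitz zooming | stochastic | adversarial, trimmed | 5 |

*Table 1. Regret bounds, omitting $\log T$ factors and, in the first two rows, $\log|\Pi|$.*

Our contributions are:

1. We prove a zooming bound for any finite policy set against an adaptive adversary (Theorem 1). In particular, if contexts are i.i.d. and a constant initial fraction of the losses is stochastic, the zooming rate survives arbitrary later losses.
2. For i.i.d. data, we prove (1) with a *trimmed* coefficient, which is never larger than $\theta_h$ and can be polynomially smaller (Theorem 3).
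3. On i.i.d. data, the algorithm of Theorem 1 loses at most one logarithm relative to Theorem 3. We show that this loss is necessary for a high-probability adversarial guarantee (Theorem 4).

Like the algorithms of KLSZ, ours enumerate $\Pi$. The contribution is statistical.

**Our techniques.** Each policy has its own learning rate, which we lower as the policy falls behind. The main lemma shows that the inverse learning rate tracks how far a policy trails, and that the learner retains a comparable lead over that policy. This lead pays for noticing a comeback late, so a trailing policy needs little exploration. To get below $\sqrt T$, we estimate losses relative to an *anchor*, a mixture of the policies with the highest rates. Each estimate is clipped separately, so a rare action costs only a constant times its probability.

**Roadmap.** Section 3 gives the definitions. Sections 4 and 5 state the smoothed and Lipschitz results, and Section 6 gives a general version. The upper bounds are proved in Section 7 and the lower bound in Section 8. Section 9 works out the linear example.

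## 2 Related work

Zooming originates in stochastic Lipschitz bandits (Kleinberg et al., 2008; Bubeck et al., 2011); see Potfer and Perchet (2026) for a recent refinement. Podimata and Slivkins (2021) introduced adversarial zooming, for the non-contextual problem with an oblivious adversary. Their bound counts arms that are near-optimal at some time. Ours counts policies that have been near the lead at all times so far, and covers contexts and discontinuous losses.

Later work on smoothed regret has concentrated on computation and worst-case rates (Majzoubi et al., 2020; Zhu and Mineiro, 2022). Banihashem and Hajiaghayi (2026) obtain oracle-efficient worst-case rates for finitely many actions, i.i.d. contexts and adversarial losses.

For bandits with expert advice, McMahan and Streeter (2009) and Eldowa et al. (2024) exploit agreement within the whole policy set. Dann et al. (2023) and Eldowa et al. (2024) give best-of-both-worlds bounds in terms of the smallest gap. These bounds do not localize to near-optimal policies. Localized guarantees are known for stochastic finite-action problems, for regret under realizability (Foster et al., 2021) and for policy identification (Li et al., 2022). The idea of trimming comes from active learning, where it improves on disagreement-based methods (Balcan et al., 2007; Zhang and Chaudhuri, 2014).

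Our algorithm uses several known tools:

- mirror descent with per-expert rates (Bubeck et al., 2017; Chen et al., 2021) on a truncated simplex (Herbster and Warmuth, 2001);
- implicit exploration (Kocák et al., 2014; Neu, 2015);
- optimistic bonuses (Auer et al., 2002; Beygelzimer et al., 2011).

Lee et al. (2021) use a negative regret term to control estimation error. Bubeck and Slivkins (2012) and Auer and Chiang (2016) pay for late detection with an accumulated lead, and our lower bound adapts the latter's argument. Lattimore (2015) studies unequal regret guarantees across arms.

## 3 Deficits and cores

Let $\Pi$ be a finite set of maps from contexts to $[0,1]$, and let $h\in(0,1]$. Write $\mathtt{Smooth}_h(a)$ for the uniform distribution on $[a-h,a+h]\cap[0,1]$. All functions are assumed measurable.

In round $t$, the adversary uses the history to choose a distribution $\mathcal D_t$, which the learner does not see. A context and a loss function $(x_t,\ell_t)\sim\mathcal D_t$ are drawn, with losses in $[0,1]$. The learner sees $x_t$, chooses $a_t$, and observes $\ell_t(a_t)$. Point masses give the usual *adversarial setting*, and $\mathcal D_t\equiv\mathcal D$ gives the *stochastic setting*. Define

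$$\lambda_t(\pi)=\mathbb E_{(x,\ell)\sim\mathcal D_t}\,\mathbb E_{a\sim\mathtt{Smooth}_h(\pi(x))}\,\ell(a),\qquad \mathrm{Loss}_t(\pi)=\sum_{s\le t}\lambda_s(\pi),$$

$$\mathrm{Reg}=\sum_{t\le T}\ell_t(a_t)-\min_{\pi\in\Pi}\mathrm{Loss}_T(\pi).$$

The smoothed regret of KLSZ is at most $\mathbb E\,\mathrm{Reg}$, with equality in the stochastic setting.

**Key definitions.** The *deficit* of a policy is the furthest it has ever trailed the leader:

$$G_t(\pi)=\max_{s\le t}\Big(\mathrm{Loss}_s(\pi)-\min_{\pi'}\mathrm{Loss}_s(\pi')\Big),\qquad \Pi_t(r)=\{\pi:G_t(\pi)\le r\}.$$

For a finite set $U$ of actions, let $\mathcal N_h(U)$ be its $h$-packing number. Put

$$\mathcal N_h^\circ(U)=\min\{\mathcal N_h(U),\ \mathrm{diam}(U)/h\},\qquad \mathcal N_h^\circ(\emptyset)=0.$$

For $\Pi'\subseteq\Pi$, let $\Pi'(x)=\{\pi(x):\pi\in\Pi'\}$. A *$\tau$-core* of $\Pi'$ under $\mathcal D$ is a map $x\mapsto U(x)\subseteq\Pi'(x)$ such that

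$$\Pr_{x\sim\mathcal D}[\pi(x)\notin U(x)]\le\tau\quad\text{for each }\pi\in\Pi'.$$

Different policies may leave the core on different contexts. The *trimmed packing number* is

$$W_h(\Pi',\mathcal D,\tau)=\inf_{\tau\text{-cores }U}\ \mathbb E_{x\sim\mathcal D}\,\mathcal N_h^\circ(U(x)).$$

It is monotone in $\Pi'$, and it is at most $\mathbb E_x\,\mathcal N_h(\Pi'(x))$, the quantity used by KLSZ.

**Additional notation.** Fix $T\ge10$ and $\delta\in(0,1/T]$, and let $\Lambda=\ln(4|\Pi|T^2/\delta)$. For $\delta=1/T$ we have $\Lambda=O(\log(|\Pi|T))$. An algorithm *attains* a nonnegative random variable $X$ if, for an absolute constant $C$,

$$\mathbb E\,\mathrm{Reg}\le C(\mathbb EX+\Lambda)\qquad\text{and}\qquad \Pr\Big[\mathrm{Reg}>C\big(X+\Lambda+\sqrt{T\ln(1/\delta)}\big)\Big]\le\delta.$$

We write $\mathbb E_t$ for conditional expectation once $\mathcal D_t$ is chosen but before $x_t$ is drawn. Inner products $\langle\cdot,\cdot\rangle$ are sums over policies.

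## 4 Smoothed regret guarantees

### 4.1 Zooming against an adversary

The *adversarial smoothing coefficient* is

$$\hat\theta_h(\epsilon_0)=\sup_{\epsilon\ge\epsilon_0}\ \frac1{\epsilon T}\sum_{t\le T}W_h\big(\Pi_t(T\epsilon),\mathcal D_t,\epsilon_0\big).$$

**Theorem 1.** *Against any adaptive adversary, Algorithm 1 attains*

$$\inf_{\epsilon_0\in(0,1]}\big\{T\epsilon_0+\hat\theta_h(\epsilon_0)\,\Lambda\ln(e/\epsilon_0)\big\}.$$

*It also attains $\sqrt{T\Lambda/h}$.*

To compare with (1), fix a distribution $\mathcal D$. Let $\Delta(\pi)$ be the smoothed loss of $\pi$ under $\mathcal D$ minus that of the best policy, and let $\Pi_{h,\epsilon}=\{\pi:\Delta(\pi)\le\epsilon\}$. The *trimmed smoothing coefficient* $\theta_h^\circ$ and the coefficient $\theta_h$ of KLSZ are

$$\theta_h^\circ(\epsilon_0)=\sup_{\epsilon\ge\epsilon_0}\frac{W_h(\Pi_{h,\epsilon},\mathcal D,\epsilon_0)}{\epsilon}\ \le\ \sup_{\epsilon\ge\epsilon_0}\frac{\mathbb E_x\,\mathcal N_h(\Pi_{h,12\epsilon}(x))}{\epsilon}=\theta_h(\epsilon_0).$$

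**Corollary 2.** *Suppose $\mathcal D_t=\mathcal D$ in the first $\kappa T\in\{1,\dots,T\}$ rounds. Suppose later rounds have the same context distribution, but arbitrary adaptive losses. Then Algorithm 1 attains*

$$\inf_{\epsilon_0\in(0,1]}\big\{T\epsilon_0+\kappa^{-1}\theta^\circ_h(\epsilon_0)\,\Lambda\ln^2(e/\epsilon_0)\big\}.$$

**Remarks.** The algorithm knows neither $\epsilon_0$, nor $\kappa$, nor the cores. The benchmark in Corollary 2 is the best policy over all $T$ rounds, which may be a poor policy under $\mathcal D$. Trimming helps only when contexts are random. Deficits and the term $\mathrm{diam}(U)/h$ also help on deterministic sequences.

**The algorithm.** We describe it for a finite set $\Xi$ of *experts*, each recommending a density $k_t^\xi(\cdot\mid x)$. Here $\Xi=\Pi$, and $k_t^\pi(\cdot\mid x)$ is the density of $\mathtt{Smooth}_h(\pi(x))$. Each expert has a weight $P_t(\xi)$ and a *scale* $\sigma_t(\xi)$, which is its inverse learning rate. We set $0/0=0$.

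---

**Algorithm 1: $\mathtt{ZoomingEXP4}$**

Set $\alpha=1/360$ and $\sigma_1\equiv20$, and let $P_1$ be uniform on $\Xi$. For $t=1,\dots,T$:

1. *Anchor.* Let $m_t=\min_\xi\sigma_t(\xi)$, let $\bar m_t$ be the least power of two strictly above $m_t$, and let $F_t=\{\xi:\sigma_t(\xi)<\bar m_t\}$. A *phase* is a maximal interval of rounds with the same $\bar m_t$. If the current phase began in round $r$, define the distribution
$$Q_t(\xi)\propto\mathbf 1\{\xi\in F_t\}\exp\Big(-\sum_{s=r}^{t-1}\hat\ell_s(\xi)/\bar m_t\Big).$$

2. *Play.* Observe $x_t$ and write $k^\xi=k_t^\xi(\cdot\mid x_t)$. Draw $a_t\sim p_t$, where
$$q_t=\sum_\xi Q_t(\xi)k^\xi,\qquad p_t=(1-\alpha)\sum_\xi P_t(\xi)k^\xi+\alpha q_t.$$

3. *Estimate.* Let $u_t^\xi=k^\xi-q_t$ and $v_t^\xi=(u_t^\xi)^2/\big(\sigma_t(\xi)p_t+|u_t^\xi|\big)$. Set
$$\hat\ell_t(\xi)=\frac{u_t^\xi(a_t)\,\ell_t(a_t)}{p_t(a_t)+|u_t^\xi(a_t)|/\sigma_t(\xi)},\qquad \beta_t(\xi)=\int v_t^\xi,\qquad \hat\beta_t(\xi)=\frac{v_t^\xi(a_t)}{p_t(a_t)},$$
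$$g_t=\hat\ell_t-4\beta_t,\qquad b_t=\tfrac\alpha4\langle P_t+Q_t,\ \beta_t+\hat\beta_t\rangle.$$

4. *Update weights.* Set
$$P_{t+1}(\xi)=\max\big\{e^{-\Lambda},\ P_t(\xi)\,e^{(z_t-g_t(\xi))/\sigma_t(\xi)}\big\},$$
where $z_t\in\mathbb R$ makes the weights sum to one.

5. *Update scales.* Define the *overflow* $o_t(\xi)=g_t(\xi)-z_t+\sigma_t(\xi)\ln\frac{P_{t+1}(\xi)}{P_t(\xi)}$, and set
$$\sigma_{t+1}(\xi)=\sigma_t(\xi)+\frac{o_t(\xi)+\beta_t(\xi)+b_t}{4\Lambda}.$$

---

The number $z_t$ exists by continuity, since $|\Xi|e^{-\Lambda}<1$. The overflow is nonnegative, and it is positive only if $P_{t+1}(\xi)=e^{-\Lambda}$. So scales never decrease, and losses that would push a weight below the floor lower the learning rate instead.

### 4.2 A sharper stochastic guarantee

When the data are known to be i.i.d., we add an *elimination rule*. Initially every policy is a survivor. At the start of each round, we eliminate each survivor whose scale exceeds $15$ times the smallest scale of a survivor. An eliminated policy remains an expert, but from then on it copies the advice of the first current survivor in a fixed order.

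**Theorem 3.** *In the stochastic setting, Algorithm 1 with the elimination rule attains*

$$\inf_{\epsilon_0\in(0,1]}\big\{T\epsilon_0+\theta^\circ_h(\epsilon_0)\,\Lambda\ln(1/\epsilon_0)\big\}.$$

With $\delta=1/T$ this implies (1). The additive $\Lambda$ in our convention is harmless, because $\theta_h(\epsilon_0)\ge1/\epsilon_0$ makes (1) at least of order $\min\{T,\sqrt{T\Lambda}\}$. The following variant of the linear example in KLSZ shows that the gain can be polynomial.

**Example (linear policies).** Let $h\le1/4$, and let $x$ be uniform on the unit sphere of $\mathbb R^n$. The policies are $\pi_w(x)=\frac12+\frac14w^\top x$, where $w$ ranges over a maximal $h$-packing of the unit ball that contains $w^\star$. The mean loss is $|a-\pi_{w^\star}(x)|$. Both Theorem 3 and Corollary 2 give expected regret

$$\tilde O\big((Tn^2/h)^{1/3}+n/h\big).$$

For fixed $n$ and $h$ this is $\tilde O(T^{1/3})$, while (1) is $\Omega(\sqrt T)$. For $n\asymp T^{2/5}$ and $h=T^{-1/5}$ it is $\tilde O(T^{2/3})$, while (1) is $\Omega(T^{4/5})$, the worst-case rate up to logarithms. Section 9 has the derivation.

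Corollary 2 with $\kappa=1$ has one more logarithm than Theorem 3. This factor cannot be removed.

**Theorem 4.** *For all large $T$ and $\delta=1/T$, there are a bandwidth, a policy set and a stochastic instance such that:*

1. *the bound in Theorem 3 is $O(\sqrt T\log^2T)$, and the bound in Corollary 2 is $O(\sqrt T\log^3T)$;*
2. *any algorithm satisfying $\Pr[\mathrm{Reg}>T^{0.9}]\le1/T$ against every oblivious adversary has expected regret $\Omega(\sqrt T\log^3T)$ on this instance.*

## 5 Lipschitz regret guarantees

Now let the action space be $[0,1]^d$ with the $\ell_\infty$ metric. Assume that $a\mapsto\mathbb E[\ell(a)\mid x]$ is $L$-Lipschitz under every $\mathcal D_t$, for a known $L\ge1$. In this section, regret and deficits refer to the unsmoothed policies. Define $\overline W_\epsilon$ like $W_\epsilon$, with $\mathcal N_\epsilon$ in place of $\mathcal N^\circ_\epsilon$, and let

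$$\widehat M_L(\epsilon_0)=\max_{t\le T}\ \sup_{\epsilon\ge\epsilon_0}\ \overline W_\epsilon\big(\Pi_t(tL\epsilon),\mathcal D_t,L\epsilon_0\big).$$

**Theorem 5.** *Against any adaptive adversary, Algorithm 1 with the rounding rule below attains, with a constant depending only on $d$,*

$$\inf_{\epsilon_0>0}\Big\{TL\epsilon_0+\frac{\Lambda\,\widehat M_L(\epsilon_0)}{L\epsilon_0}\Big\}.$$

**Remarks.** If $\widehat M_L(\epsilon)\le\gamma\epsilon^{-z}$ for $\epsilon<1$, the expected regret is

$$O\Big(T^{\frac{z+1}{z+2}}L^{\frac z{z+2}}(\gamma\Lambda)^{\frac1{z+2}}+\Lambda\Big).$$

In the stochastic setting, $\Pi_t(tL\epsilon)$ is the set of $L\epsilon$-optimal policies. We therefore recover the zooming-dimension bound of KLSZ with no extra logarithm. In the linear example, Theorem 5 gives $\tilde O(\sqrt{T\log|\Pi|})$, whereas their calculation gives an additional factor $n^{1/4}$.

**The algorithm.** Let $j_t=\ln^2(e^2T/t)$. If $2^i\le\sigma_t(\pi)<2^{i+1}$, expert $\pi$ recommends $\pi(x)$ rounded down, in each coordinate, to a multiple of $\Lambda2^i/(Ltj_t)$. Densities are taken with respect to counting measure on the union of the grids in use.

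## 6 The result in a general setup

Let the action space be arbitrary. Before $x_t$ is drawn, the history determines a base measure $\nu_t$ and advice densities $k_t^\xi(\cdot\mid x)$ for $\xi\in\Xi$, all known to the learner. In particular, advice may depend on the scales. Define $\lambda_t$, $\mathrm{Loss}_t$, $G_t$, $\mathrm{Reg}$ and $\Lambda$ with experts in place of smoothed policies.

For $\omega:\Xi\to(0,\infty)$, the *covering cost* of round $t$ is

$$\Psi_t(\omega)=\inf_{c,\ \mu\ge0}\Big\{\mathbb E_{x\sim\mathcal D_t}\!\int\mu\,d\nu_t+\max_{\xi}\ \mathbb E_{x\sim\mathcal D_t}\!\int\big(|k_t^\xi-c|-\omega(\xi)\mu\big)_+\,d\nu_t\Big\}.$$

The *center* $c$ and the *envelope* $\mu$ are functions of the context and the action. Expert $\xi$ may deviate from the center by $\omega(\xi)$ times the envelope, and any excess is charged by its mass. The cost is nonincreasing in $\omega$. Rescaling $\mu$ shows that $\Psi_t(\omega/A)\le A\,\Psi_t(\omega)$ for $A\ge1$.

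**Theorem 6 (generalizes Theorem 1).** *Algorithm 1 attains*

$$\inf_{R>0}\Big\{R+\sum_{t\le T}\Psi_t\Big(\frac{R+G_t}{\Lambda}\Big)\Big\}.$$

This covers arbitrary smoothing kernels, with no uniformity assumption on the base measure.

## 7 Analysis: instance-dependent regret bounds

### 7.1 Auxiliary lemmas

All upper bounds follow from two lemmas, proved in Section 7.3. Define

$$Y_t=\frac{q_t(a_t)\,\ell_t(a_t)}{p_t(a_t)}\in[0,1/\alpha],\qquad \mathcal M=\sum_{t\le T}(Y_t-\mathbb E_tY_t),$$

and let $\mathcal T(R)=\{t:\ R+1\le t\le T,\ 4\Lambda m_t\ge R\}$.

**Lemma 7.** *In the general setup, there is an event $\mathcal E$ of probability at least $1-3\delta/4$ on which the following hold for all $\xi,\xi'\in\Xi$.*

*(a) For all $t\le T$ and $s\in\{t-1,t\}$,*

$$\mathrm{Loss}_s(\xi)-\mathrm{Loss}_s(\xi')\le30\Lambda\sigma_t(\xi)-2\Lambda\sigma_t(\xi').$$

*(b) For all $R>0$,*

$$\sum_{t\le T}\ell_t(a_t)-\mathrm{Loss}_T(\xi)+\Lambda\sigma_{T+1}(\xi)\le\mathcal M+O\Big(R+\Lambda+\sum_{t\in\mathcal T(R)}\Psi_t(\sigma_t)\Big).$$

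**Lemma 8.** *Suppose that in round $t$ each expert $\xi$ recommends $\mathtt{Smooth}_h(\pi_\xi(x))$. Let $\Pi^0\subseteq\Pi^1\subseteq\cdots$ be a finite or infinite chain of policy sets, and let $\omega_i>0$. Suppose each $\xi$ has an index $i$ with $\pi_\xi\in\Pi^i$ and $\omega(\xi)\ge\omega_i$. Then for all $\tau\ge0$,*

$$\Psi_t(\omega)\le4\tau+4\sum_iW_h(\Pi^i,\mathcal D_t,\tau)/\omega_i.$$

### 7.2 Proofs of the upper bounds

To show that $X$ is attained, it suffices to prove $\mathrm{Reg}\le\mathcal M+O(X+\Lambda)$ on $\mathcal E$. For the expectation, note that $\mathbb E\mathcal M=0$, that $\mathrm{Reg}-\mathcal M=O(T)$ always, and that $\Pr[\mathcal E^c]\le1/T$. For the tail, Azuma's inequality gives $\mathcal M\le O(\sqrt{T\ln(1/\delta)})$ with probability at least $1-\delta/4$. We work on $\mathcal E$ throughout this subsection.

**Proof of Theorem 6.** Scales never decrease, so Lemma 7(a) gives $G_t\le30\Lambda\sigma_t$. For $t\in\mathcal T(R)$ we thus have $R+G_t\le34\Lambda\sigma_t$. Hence $\Psi_t(\sigma_t)\le34\,\Psi_t((R+G_t)/\Lambda)$, and Lemma 7(b) finishes the proof. ∎

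**Proof of Theorem 1.** Let $R=T\epsilon_0$ and $\epsilon_i=2^i\epsilon_0$. Apply Lemma 8 with $\omega=(R+G_t)/\Lambda$, $\Pi^i=\Pi_t(T\epsilon_i)$, $\omega_i=T\epsilon_i/(2\Lambda)$ and $\tau=\epsilon_0$. The hypothesis holds when each policy is assigned the first set containing it. The bound of Theorem 6 is then at most

$$5T\epsilon_0+8\Lambda\sum_{i\ge0}\frac1{\epsilon_iT}\sum_{t\le T}W_h\big(\Pi_t(T\epsilon_i),\mathcal D_t,\epsilon_0\big).\tag{2}$$

At most $1+\log_2(1/\epsilon_0)$ terms of the outer sum have $\epsilon_i<1$, and each is at most $\hat\theta_h(\epsilon_0)$. For $\epsilon_i\ge1$ we have $\Pi_t(T\epsilon_i)=\Pi_t(T)=\Pi$, so these terms sum to at most $2\hat\theta_h(\epsilon_0)$. This proves the first claim.

Since $W_h\le1/h$, expression (2) is also $O(T\epsilon_0+\Lambda/(h\epsilon_0))$ for every $\epsilon_0>0$. This gives the second claim. ∎

**Proof of Corollary 2.** We have $G_t(\pi)\ge\min\{t,\kappa T\}\Delta(\pi)\ge\kappa t\Delta(\pi)$. For $\epsilon\in[\epsilon_0,1]$, it follows that $\Pi_t(T\epsilon)\subseteq\Pi_{h,\epsilon'}$ with $\epsilon'=\min\{1,\epsilon T/(\kappa t)\}\ge\epsilon_0$. Therefore

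$$\frac1T\sum_tW_h(\Pi_t(T\epsilon),\mathcal D_t,\epsilon_0)\le\frac{\theta_h^\circ(\epsilon_0)}\kappa\int_0^1\min\{1,\epsilon/y\}\,dy=\frac{\theta^\circ_h(\epsilon_0)}{\kappa}\,\epsilon\ln(e/\epsilon).$$

Values $\epsilon>1$ do not increase the supremum defining $\hat\theta_h$. So $\hat\theta_h(\epsilon_0)\le\kappa^{-1}\theta_h^\circ(\epsilon_0)\ln(e/\epsilon_0)$, and Theorem 1 applies. ∎

**Proof of Theorem 3.** Let $\pi^\star$ be an optimal policy, and suppose it has survived through round $t-1$. In each round, every expert follows a policy chosen before the context is drawn. Hence $\mathrm{Loss}_{t-1}(\xi)\ge\mathrm{Loss}_{t-1}(\pi^\star)$ for all $\xi$, and Lemma 7(a) gives

$$\sigma^\star:=\sigma_t(\pi^\star)\le15\,\sigma_t(\xi)\quad\text{for all }\xi.$$

By induction, $\pi^\star$ is never eliminated.

By Lemma 7(a) and the elimination rule, a survivor $\pi$ in round $t$ has $t\Delta(\pi)\le30\Lambda\sigma_t(\pi)\le450\Lambda\sigma^\star$. So all advice in round $t$ comes from $\Pi_{h,\epsilon}$ with $\epsilon=450\Lambda\sigma^\star/t$. If $t\in\mathcal T(T\epsilon_0)$, then $\epsilon\ge\epsilon_0$. Lemma 8, with the single set $\Pi_{h,\epsilon}$ and $\omega_0=\sigma^\star/15$, yields

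$$\Psi_t(\sigma_t)\le4\epsilon_0+60\,\theta_h^\circ(\epsilon_0)\,\epsilon/\sigma^\star=4\epsilon_0+O\big(\theta^\circ_h(\epsilon_0)\Lambda/t\big).$$

Since $\sum_{t\in\mathcal T(T\epsilon_0)}1/t\le\ln(1/\epsilon_0)$, the theorem follows from Lemma 7(b) with $\xi=\pi^\star$. ∎

**Proof of Theorem 5.** The function $1/(y\ln^2(e^2T/y))$ decreases on $(0,T]$ and has integral $1/2$ there. So $\sum_t1/(tj_t)\le1$, and rounding changes the total loss of $\pi$ through round $t$ by at most $\Lambda\sigma_t(\pi)$.

This has two consequences. The left side of Lemma 7(b) bounds the regret against the unrounded policy. By Lemma 7(a), the unrounded deficits satisfy $G_t\le31\Lambda\sigma_t$.

Let $R=TL\epsilon_0$ and $t\in\mathcal T(R)$. Consider a nonempty group $\{\pi:2^i\le\sigma_t(\pi)<2^{i+1}\}$. It has $2^i\ge R/(8\Lambda)$, and it lies in $\Pi_t(tL\epsilon)$ for $\epsilon=62\Lambda2^i/(Lt)\ge\epsilon_0$. Let $U_i$ be any $L\epsilon_0$-core of the latter set.

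The set $U_i(x)$ is covered by $\mathcal N_\epsilon(U_i(x))$ cubes of side $2\epsilon$, and the group's grid has mesh $\epsilon/(62j_t)$. So the rounded image $\widetilde U_i(x)$ has at most $(125j_t)^d\,\mathcal N_\epsilon(U_i(x))$ points.

Take $c=0$ and $\mu(x,a)=\sum_i2^{-i}\mathbf 1\{a\in\widetilde U_i(x)\}$, summing over nonempty groups. A policy has excess mass at most one, and none unless it leaves its core. Since $\sum_i2^{-i}\le16\Lambda/R$, optimizing the cores gives

$$\Psi_t(\sigma_t)\le L\epsilon_0+(125j_t)^d\,\widehat M_L(\epsilon_0)\cdot16\Lambda/R.$$

Finally, $\frac1T\sum_tj_t^d\le\int_0^1\ln^{2d}(e^2/y)\,dy<\infty$. Summing over $t$ in Lemma 7(b) completes the proof. ∎

### 7.3 Proofs of the lemmas

**Proof of Lemma 7.** We omit the argument $\xi$ when it is fixed. The definitions give

$$|\hat\ell_t|\le\sigma_t,\qquad\beta_t\le2,\qquad\frac{\hat\ell_t^2}{\sigma_t}\le\hat\beta_t,\qquad\Big|\hat\ell_t-\frac{u_t(a_t)\ell_t(a_t)}{p_t(a_t)}\Big|\le\hat\beta_t.\tag{3}$$

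Given the history and $x_t$, the mean of $\hat\beta_t$ is $\beta_t$. Pointwise in the action,

$$\langle Q_t,u_t\rangle=0,\qquad\langle P_t+Q_t,|u_t|\rangle\le\langle P_t,k\rangle+3q_t\le3p_t/\alpha.\tag{4}$$

Since $\hat\beta_t\le|u_t(a_t)|/p_t(a_t)$, we get $0\le b_t\le3/4+\alpha\le1$.

Let $B_t$, $Z_t$, $V_t$ and $H_t$ be the sums over $s\le t$ of $b_s$, $z_s$, $\beta_s$ and $o_s$, respectively. The scale update reads

$$H_t+V_t+B_t=4\Lambda(\sigma_{t+1}-20).\tag{5}$$

Because scales are positive and nondecreasing, summation by parts shows that for any reals $y_s$,

$$\max_{r\le j\le t}\ \sum_{s=j}^ty_s\le\Lambda\quad\Longrightarrow\quad\sum_{s=r}^t\sigma_sy_s\le\Lambda\sigma_t.\tag{6}$$

Weights lie in $[e^{-\Lambda},1]$, so (6) applies to $y_s=\pm\ln(P_s/P_{s+1})$. By the definition of the overflow,

$$\Big|\sum_{s=r}^t(g_s-z_s-o_s)\Big|\le\Lambda\sigma_t.\tag{7}$$

*Step 1: concentration.* Let $\bar\ell_t(\xi)=\lambda_t(\xi)-\langle Q_t,\lambda_t\rangle$. Fix $t$ and $\xi$, and put $D=\int u_t(a)\,\mathbb E_t[\ell_t(a)\mid x_t]\,d\nu_t(a)$. Since $Q_t$ does not depend on $x_t$, we have $\mathbb E_tD=\bar\ell_t$. Since $\int u_t=0$, we have $|D|\le\frac12\int|u_t|\le1$. By Cauchy–Schwarz,

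$$D^2\le\tfrac14\int v_t\cdot\int(\sigma_tp_t+|u_t|)\le\tfrac14\beta_t(\sigma_t+2)\le\sigma_t\beta_t.$$

We use the inequalities $e^y\le1+y+y^2$ for $y\le3/2$ and $e^{y-y^2}\le1+y$ for $|y|\le1/2$. Together with (3), they give

$$\mathbb E_t\big[e^{(\pm\hat\ell_t-3\beta_t)/\sigma_t}\,\big|\,x_t\big]\le e^{(\pm D-\beta_t)/\sigma_t}\le e^{\pm D/\sigma_t-D^2/\sigma_t^2}\le1\pm D/\sigma_t.$$

Averaging over $x_t$ shows that $y_t=(\pm(\hat\ell_t-\bar\ell_t)-3\beta_t)/\sigma_t$ satisfies $\mathbb E_te^{y_t}\le1$. By Markov's inequality, the sum of these variables over a fixed interval exceeds $\Lambda$ with probability at most $e^{-\Lambda}$. The same holds for $b_t-2\mathbb E_tb_t$, because $e^y\le1+2y$ on $[0,1]$.

Take a union bound over at most $3|\Xi|T^2$ such events and apply (6). We obtain an event $\mathcal E$ of probability at least $1-3\delta/4$ on which, for all $\xi$, $t$ and $r$,

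$$\Big|\sum_{s\le t}(\hat\ell_s-\bar\ell_s)\Big|\le3V_t+\Lambda\sigma_t,\qquad\sum_{s=r}^Tb_s\le2\sum_{s=r}^T\mathbb E_sb_s+\Lambda.\tag{8}$$

Assume $\mathcal E$ from now on.

*Step 2: scales track losses.* Let $S_t(\xi)=\sum_{s\le t}\bar\ell_s(\xi)-Z_t+B_t$. Since $\hat\ell_s=g_s+4\beta_s$, inequalities (7) and (8) give

$$H_t+V_t+B_t-2\Lambda\sigma_t\le S_t\le H_t+7V_t+B_t+2\Lambda\sigma_t.$$

By (5),

$$2\Lambda\sigma_{t+1}-80\Lambda\le S_t\le30\Lambda\sigma_{t+1}-560\Lambda.\tag{9}$$

This also holds for $t=0$. Now $\mathrm{Loss}_t(\xi)-\mathrm{Loss}_t(\xi')=S_t(\xi)-S_t(\xi')$, and this difference changes by at most one per round. So (9) at time $t-1$ proves part (a).

*Step 3: the weights.* Let $\Phi_t=\langle P_t,\sigma_t\rangle$. Within a round, drop the index $t$ and write $P^+=P_{t+1}$. The definitions of the overflow and the scale update give

$$z=\big\langle P^+,\ g-o+\sigma\ln(P^+/P)\big\rangle,\qquad\Phi_{t+1}-\Phi_t\le\langle P^+-P,\sigma\rangle+\langle P^+,o+\beta\rangle+b.$$

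With $f=g-\beta=\hat\ell-5\beta$, we obtain

$$z+\Phi_t-\Phi_{t+1}\ge\sum_\xi\Big[P^+f+\sigma\Big(P^+\ln\frac{P^+}P-P^++P\Big)\Big]-2\langle P^+,o\rangle-b.$$

The minimum of the bracket over $P^+(\xi)>0$ is $\sigma P(1-e^{-f/\sigma})$. By (3) and $\sigma\ge20$, we have $-f/\sigma\le3/2$ and $f^2/\sigma\le2\hat\beta+5\beta$. So the bracket is at least

$$P(f-f^2/\sigma)\ge P(\hat\ell-10\beta-10\hat\beta).$$

Also $\langle P^+,o\rangle=e^{-\Lambda}\sum_\xi o(\xi)$. Summing over rounds,

$$\sum_t\langle P_t,\hat\ell_t\rangle\le Z_T+20+\frac{41}\alpha B_T+2e^{-\Lambda}\sum_\xi H_T(\xi).$$

The values $S_T(\xi)$ differ by at most $T$, so (9) gives $2\Lambda\sigma_{T+1}(\xi)\le30\Lambda m_{T+1}+T$. By (5), $H_T(\xi)\le60\Lambda m_{T+1}+2T$. Since $2|\Xi|e^{-\Lambda}\le1/(2T^2)$ and $T\ge10$,

$$\sum_t\langle P_t,\hat\ell_t\rangle\le Z_T+\tfrac12\Lambda m_{T+1}+O(B_T+1).\tag{10}$$

*Step 4: the anchor.* By (5) and (7), for every expert and every interval,

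$$\sum_{s=r}^t(\hat\ell_s-z_s)\le17\Lambda\sigma_{t+1}.\tag{11}$$

Consider a phase $[r,t]$ with value $\bar m$. During the phase the sets $F_s$ are nonempty and can only shrink. Let $A_s$ be the normalizing constant of $Q_s$, so that $A_r\le|\Xi|$. On $F_s$ we have $|\hat\ell_s|\le\sigma_s<\bar m$. By (3) and (4), $|\langle Q_s,\hat\ell_s\rangle|\le\langle Q_s,\hat\beta_s\rangle$. Hence, for $r\le s<t$,

$$\frac{A_{s+1}}{A_s}\le\big\langle Q_s,e^{-\hat\ell_s/\bar m}\big\rangle\le1+\frac{2\langle Q_s,\hat\beta_s\rangle}{\bar m}\le\exp\Big(\frac{8b_s}{\alpha\bar m}\Big).$$

Any $\xi\in F_t$ therefore satisfies $-\sum_{s=r}^{t-1}\hat\ell_s(\xi)\le\Lambda\bar m+\frac8\alpha\sum_{s=r}^{t-1}b_s$. Adding (11) for this expert on $[r,t-1]$ gives

$$-\sum_{s=r}^{t-1}z_s\le18\Lambda\bar m+\frac8\alpha\sum_{s=r}^{t-1}b_s.$$

For the last round of the phase, apply (11) on $[t,t]$ to an expert minimizing $\sigma_{t+1}$. With (3), this gives $-z_t\le18\Lambda\bar m_{t+1}$.

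Phase values are distinct powers of two. So over all phases, the values $\bar m$ sum to at most $2\bar m_{T+1}$, and the values $\bar m_{t+1}$ sum to at most $3\bar m_{T+1}$. Since $\bar m_{T+1}\le2m_{T+1}$ and $\alpha=1/360$,

$$-\alpha Z_T\le\tfrac12\Lambda m_{T+1}+8B_T.\tag{12}$$

*Step 5: the regret.* We have $p_t-q_t=(1-\alpha)\langle P_t,u_t\rangle$. By (3),

$$\ell_t(a_t)\le Y_t+(1-\alpha)\langle P_t,\hat\ell_t\rangle+4b_t/\alpha.$$

Moreover, $\mathbb E_tY_t=\langle Q_t,\lambda_t\rangle=\lambda_t(\xi)-\bar\ell_t(\xi)$. Summing, and using (10), (12) and then (9),

$$\begin{aligned}\sum_t\ell_t(a_t)-\mathrm{Loss}_T(\xi)&\le\mathcal M-S_T(\xi)+\Lambda m_{T+1}+O(B_T+1)\\&\le\mathcal M-\Lambda\sigma_{T+1}(\xi)+O(B_T+\Lambda).\end{aligned}\tag{13}$$

*Step 6: bounding $B_T$.* Fix a round and its history. For any center $c$ and envelope $\mu$, let $\zeta^\xi=(|k^\xi-c|-\sigma_t(\xi)\mu)_+$. Every $\xi'\in F_t$ has $\sigma_t(\xi')\le2m_t\le2\sigma_t(\xi)$. Therefore

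$$|u_t^\xi|\le|k^\xi-c|+\langle Q_t,|k-c|\rangle\le3\sigma_t(\xi)\mu+\zeta^\xi+\langle Q_t,\zeta\rangle.$$

Multiply by $|u_t^\xi|/(\sigma_t(\xi)p_t+|u_t^\xi|)$, which is at most $\min\{1,|u_t^\xi|/(\sigma_t(\xi)p_t)\}$. This gives

$$v_t^\xi\le3\mu|u_t^\xi|/p_t+\zeta^\xi+\langle Q_t,\zeta\rangle.$$

By (4), $\langle P_t+Q_t,v_t\rangle\le9\mu/\alpha+\langle P_t+3Q_t,\zeta\rangle$. Both $P_t$ and $Q_t$ are fixed before the context is drawn, so

$$\mathbb E_tb_t=\frac\alpha2\,\mathbb E_t\!\int\langle P_t+Q_t,v_t\rangle\le\frac92\,\mathbb E_x\!\int\mu+2\alpha\max_\xi\mathbb E_x\!\int\zeta^\xi.$$

Thus $\mathbb E_tb_t\le5\Psi_t(\sigma_t)$.

Now fix $R>0$, and let $r$ be the first round with $B_{r-1}\ge R$. If there is none, then $B_T\le R+1$. Otherwise $B_{r-1}\le R+1$, and every round $t\ge r$ lies in $\mathcal T(R)$, by (5) and $b_s\le1$. In both cases, (8) gives

$$B_T\le R+1+\Lambda+10\sum_{t\in\mathcal T(R)}\Psi_t(\sigma_t).$$

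Substituting into (13) proves part (b). ∎

**Proof of Lemma 8.** Let $k_y$ be the density of $\mathtt{Smooth}_h(y)$. Its support has length at least $h$, and this length is $1$-Lipschitz in $y$. For a finite set $U$, let $\mathrm{osc}_U=\max_{y\in U}k_y-\min_{y\in U}k_y$, with $\mathrm{osc}_\emptyset=0$. Then $\mathrm{osc}_U\le1/h$. We claim that $\int\mathrm{osc}_U\le4\mathcal N_h^\circ(U)$.

First, $\mathrm{osc}_U$ is supported within distance $2h$ of a maximal $h$-packing of $U$. So its integral is at most $4\mathcal N_h(U)$.

Second, the actions lying in some but not all of the supports have measure at most $2\,\mathrm{diam}(U)$. Let $l_-$ and $l_+$ be the smallest and largest support lengths. The actions lying in all supports contribute at most $l_-(1/l_--1/l_+)\le\mathrm{diam}(U)/h$. So the integral is at most $3\,\mathrm{diam}(U)/h$, which proves the claim.

Now let $U_i$ be a $\tau$-core of $\Pi^i$, and let $\pi_0$ belong to the first nonempty set of the chain. Take $c=k_{\pi_0(x)}$ and $\mu=\sum_i\mathrm{osc}_{U_i(x)}/\omega_i$. An expert with index $i$ has no excess when both $\pi_\xi(x)$ and $\pi_0(x)$ lie in $U_i(x)$. This fails with probability at most $2\tau$, and the excess mass never exceeds $2$. Optimizing the cores proves the lemma. ∎

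## 8 Lower bound for robust algorithms

**Proof of Theorem 4.** Let $K=\lfloor\sqrt T\rfloor$ and $h=1/(2K+2)$. Split $[0,1]$ into equal cells $0,\dots,K$. There is a single context, and the policies are the cell centers. All actions in cell $i$ share a Bernoulli loss with mean $1/2+\Delta_i$, where $\Delta_i=i/(4K)$.

The $\epsilon$-optimal centers have diameter at most $8Kh\epsilon$, so $\theta_h^\circ\le8K$. Taking $\epsilon_0=T^{-1/2}$ gives the first claim.

For the second claim, define the *mean regret* by replacing each of the learner's losses with the mean of the chosen cell. By the hypothesis and Azuma's inequality, the mean regret exceeds $2T^{0.9}$ with probability at most $2/T$ in each environment below.

Fix $i$ with $\Delta_i\ge T^{-0.05}$ and an integer $r\in[3T^{0.95},T/5]$. Then $r\Delta_i>2T^{0.9}$. Let $J$ count the plays of cell $i$ in rounds $(r,5r]$. On the stochastic instance, $J>2r$ forces mean regret above $2r\Delta_i$. So $\Pr[J>2r]\le2/T$.

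Following Auer and Chiang (2016), consider a second environment. It changes the mean of cell $i$ to $1/2-\Delta_i$ during $(r,5r]$, and sets all means to $1/2$ afterwards. Policy $i$ then has total loss $T/2-3r\Delta_i$, while the learner's mean losses sum to at least $T/2-J\Delta_i$. So $J\le2r$ forces mean regret at least $r\Delta_i$, and this event has probability at most $2/T$.

The Bretagnolle–Huber inequality states that $\mathbb P(A)+\mathbb P'(A^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ for every event $A$. We apply it to the first $5r$ rounds of the two environments. By the chain rule,

$$\ln(T/8)\le\mathbb E[J]\cdot\mathrm{KL}\big(\mathrm{Ber}(\tfrac12+\Delta_i),\mathrm{Ber}(\tfrac12-\Delta_i)\big)\le16\Delta_i^2\,\mathbb E[J],$$

where the expectation is under the stochastic instance.

Thus cell $i$ contributes $\Omega(\log T/\Delta_i)$ expected regret in each window $(r,5r]$. There are $\Omega(\log T)$ disjoint admissible windows. The sum of $1/\Delta_i$ over admissible cells is $\Omega(K\log T)$. The total is $\Omega(\sqrt T\log^3T)$. ∎

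## 9 Calculations for the example

Let $y=\pi_w(x)-\pi_{w^\star}(x)$ and $\rho=\|w-w^\star\|_2/(4\sqrt n)$. Standard estimates for a coordinate of a random unit vector give

$$\mathbb Ey^2=\rho^2,\qquad\mathbb E|y|\ge\rho/\sqrt3,\qquad\Pr[|y|>s\rho]\le2e^{-s^2/2}.$$

By a volume argument, $\ln|\Pi|=\Theta(n\ln(1/h))$.

**Upper bounds.** Every band lies inside $[0,1]$, so $\Delta(\pi_w)=\mathbb E\,\phi(|y|)$. Here $\phi(s)=s^2/(2h)$ for $s\le h$, and $\phi(s)=s-h/2$ otherwise. By Jensen's inequality, $\Delta(\pi_w)\le\epsilon$ implies $\rho=O(\sqrt{h\epsilon}+\epsilon)$.

The actions of $\Pi_{h,\epsilon}(x)$ within distance $O\big((\sqrt{h\epsilon}+\epsilon)\sqrt{\ln(2/\tau)}\big)$ of $\pi_{w^\star}(x)$ therefore form a $\tau$-core. Hence

$$\theta_h^\circ(\epsilon_0)=O\Big(\big(1/\sqrt{h\epsilon_0}+1/h\big)\sqrt{\ln(2/\epsilon_0)}\Big),$$

which does not depend on $n$. Optimizing $\epsilon_0$ gives the stated rate.

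Without smoothing, the gap of $\pi_w$ is $\mathbb E|y|$. The same argument gives $\widehat M_1(\epsilon_0)=O(\sqrt{\ln(2/\epsilon_0)})$ for $\epsilon_0\le1$, and hence the rate claimed in Section 5.

**The value of (1).** Every policy has $\Delta(\pi_w)\le\rho^2/(2h)\le1/(8nh)$. The set $\Pi(x)$ is $h/4$-dense in $[1/4,3/4]$, so $\mathcal N_h(\Pi(x))=\Omega(1/h)$. Taking $\epsilon=\max\{\epsilon_0,1/(nh)\}$ shows that $\theta_h(\epsilon_0)=\Omega(\min\{n,1/(h\epsilon_0)\})$. So (1) is $\Omega(\min\{T,n^2,\sqrt{Tn/h}\})$, which is $\Omega(T^{4/5})$ for the stated parameters.

## 10 Conclusions

Zooming with an arbitrary policy set does not require i.i.d. data. It also needs to pay only for the actions on which good policies typically differ. We have not shown that the trimmed coefficient is optimal on every instance. Theorem 4 also leaves open whether the extra logarithm is needed when robustness is required only in expectation. The main remaining question is whether Theorem 1 has an oracle-efficient counterpart for i.i.d. contexts.
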